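\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent$\bm{Proof.}$ }
\newcommand{\epf}{\hfill$\square$\medskip}
\begin{document}

\title{The fourth-root law of thresholding algorithms with feedbacks for large systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thresholding algorithms with feedbacks work on a sub-matrix of the sampling matrix $A$ at each iteration, whereas their suboptimal variants use only matrix-vector products. Both converge quickly under restricted isometry conditions. This article determines what either kind can achieve under the null space property alone. For every $M\times N$ matrix with this property, a randomized scheme of graded selection, feedback and hard thresholding (GS+FB+HT) halves the recovery error with $\tO(M^{1/4})$ multiplications by $A^*$, while reading $\tO(M)$ columns. The best previous exponent was $1/3$. Conversely, every stable randomized algorithm for $s$-sparse vectors needs $s^{1/4}/3$ multiplications by $A^*$, even if it is allowed polynomially many multiplications by $A$, and it needs $s/100$ multiplications in total. Both lower bounds hold for Parseval frames that share their null space with a restricted isometry. For large systems with $M$ of order $s\log N$, the optimal number of iterations is therefore $s^{1/4}$ with feedbacks and $s$ without them, up to logarithmic factors.
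\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressive} sensing seeks an $s$-sparse vector $x\in\R^N$ from the measurements
\begin{equation*}
y=Ax+e,
\end{equation*}
where $A\in\R^{M\times N}$ has rank $M\ll N$ and $e$ is an error. The benchmark method is basis pursuit \cite{CDS},
\begin{equation}\label{bp}
\min_{z\in\R^N}\|z\|_1,\quad s.t.\quad Az=y.
\end{equation}
It recovers all sparse vectors stably exactly when $A$ has the null space property (NSP), which is possible with $M$ of order $s\log N$ \cite{FR}.

In a large system $A$ is often applied rather than stored, and iterative thresholding is preferred. Iterative hard thresholding \cite{BD} uses only products with $A$ and $A^*$. Hard thresholding pursuit \cite{F}, its graded version \cite{BFH} and null space tuning with feedbacks (NST+HT+FB) \cite{LLM} also solve a least squares problem on a sub-matrix in each iteration. Song, Li and Han \cite{SLH} analyzed a suboptimal feedback that dispenses with this step. They proved linear convergence when the restricted isometry constant $\gamma_{3s}$ of $(AA^*)^{-1/2}A$ is below $\sqrt2/4$. The squared column norms of that matrix average $M/N$, so this condition requires $M>0.64N$. The other analyses just cited also assume restricted isometry properties (RIP), which are stronger than the NSP. Two questions remain. How many iterations does sparse recovery need when only the NSP is known? And how much is lost by giving up the sub-matrix?

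Restarted first-order methods \cite{RBA} and reweighted least squares \cite{KMS} converge linearly under the NSP, but their iteration bounds grow as a power of $N$. Interior point methods solve (\ref{bp}) with $\tO(M^{1/2})$ weighted least squares problems \cite{LS}. To our knowledge the best exponent so far is $1/3$, and it is reached in two ways. The dual of (\ref{bp}) is an $\ell_\infty$ regression, which Jambulapati, Liu and Sidford \cite{JLS} solve to constant accuracy with $\tO(M^{1/3})$ weighted least squares problems. After preconditioning, (\ref{bp}) also reduces to $\ell_2$-$\ell_1$ matrix games of accuracy $\epsilon\approx M^{-1/2}$, which Karmarkar, O'Carroll and Sidford \cite{KOS} recently solved with $\tO(\epsilon^{-2/3})$ products. That rate is optimal for deterministic algorithms on general games \cite{KS}; see \cite{WF} for randomized lower bounds. These lower bounds do not impose the NSP, and they count products with $A$ and $A^*$ together. Much faster recovery is known when a reweighting of the rows of $A$ has the RIP \cite{KLLST}.

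This article answers both questions, up to logarithmic factors, for large systems with $M$ of order $s\log N$. {\em Theorem \ref{upper}} shows that, under the NSP alone, $\tO(M^{1/4})$ products with $A^*$ and $\tO(M)$ columns of $A$ suffice to halve the error. {\em Theorem \ref{lower}} shows that no randomized algorithm improves either exponent, even if $AA^*=I$ and some preconditioning of $A$ has the RIP. Giving up the sub-matrix thus raises the optimal number of iterations to its fourth power.

Several ideas are borrowed. The closest algorithm is that of Carmon, Jambulapati, Jin and Sidford \cite{CJJS} for the running time of matrix games. From it we take damped acceleration over small balls, and the use of a sketch with rejection sampling inside each ball. That algorithm returns the dual variable. {\em Lemma \ref{gs}} produces the sparse vector directly, by an averaging argument related to \cite{Cut}. {\em Lemma \ref{set}} adapts the sampling argument of \cite{CLM}. The lower bounds use a chain of differences as in \cite{KS}, truncated likelihood ratios as in \cite{SER}, and a Gaussian deflation as in \cite{BHSW}. Their main new ingredient is a chain that is hidden on sparse sets of columns and preserves the NSP.

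The notation is as follows. The columns of $A$ are $a_i$, those indexed by $T$ form $A_T$, and $\mathbf e_i$ are the coordinate vectors. $H_s$ keeps $s$ entries of largest modulus, and $\sigma_s(x)=\|x-H_s(x)\|_1$. We write $\|r\|_A=\min\{\|z\|_1:Az=r\}$. $P_V$ is the orthogonal projection onto a subspace $V$. A Gaussian matrix has independent standard normal entries. $\tO$ hides logarithmic factors and the dependence on the constants $\rho,\beta,\varepsilon$ below.

\section{Preliminary results}
This section fixes the cost model, describes the algorithm, and collects the facts on null spaces used later.

\subsection{Problem Statements}
\begin{definition}
A \emph{correlation} is an evaluation $w\mapsto A^*w$, and a \emph{synthesis} is an evaluation $v\mapsto Av$. Reading a column is a special synthesis. A \emph{$(K,R)$-algorithm} receives $y,M,N,s$, learns about $A$ through at most $K$ correlations and $R$ syntheses, and returns a vector $\widehat x$. It may be randomized and adaptive, and its other computations are exact and unrestricted.
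\end{definition}

For a Parseval frame, that is $AA^*=I$, null space tuning reads
\begin{equation*}
x^{k+1}=\mu^k+A^*(y-A\mu^k),
\end{equation*}
where $\mu^k$ is a sparse approximation of $x^k$. With suboptimal feedbacks an iteration costs two correlations and two syntheses. With exact feedbacks it costs one correlation and $s$ columns. Any other choice of thresholds, step sizes or momentum has the same costs.

Our algorithm has two components. The first is a feedback to a fixed index set $J$, chosen off-line, such that $A_J$ has rank $M$. It is the map $\mathbb F:\R^M\to\R^N$ given by
\begin{equation*}
\mathbb F(r)_J=A_J^*(A_JA_J^*)^{-1}r,\qquad \mathbb F(r)_{J^c}=0,
\end{equation*}
so that $A\mathbb F(r)=r$.

The second is a graded selection, which picks one index per step. Let $c_1,\dots,c_{2N}\in\R^M$, let $1\le m\le n$ be integers, and put $\ell=\log(2N)$ and $\lambda=m\ell/n$. Starting from $\bar w=u=d=0$, repeat $n$ times
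\begin{equation*}
\text{(GS)}\quad\left\{\begin{aligned}
&w=\bar w-\lambda(u+d),\\
&\text{draw $i$ with probability proportional to }\exp\ip{c_i}{w},\\
&u\leftarrow u+c_i,\quad d\leftarrow d+c_i.
\end{aligned}\right.
\end{equation*}
The steps are grouped into phases. A phase ends as soon as it has $m$ steps, or $\|d\|_2^2\ge m$, or step $n$ has been made. At that moment
\begin{equation}\label{phase}
\bar w\leftarrow\bar w+\frac1m\sum(w-\bar w),\qquad d\leftarrow0,
\end{equation}
where the sum runs over the steps of the phase.

{\em Lemma \ref{approx}} uses (GS) to turn a residual $r$ into a vector $z$ with $Az\approx r$ and nearly minimal $\ell_1$-norm. Let $z^k$ be this vector for $r=y-A\mu^k$. Starting from $\mu^0=0$, one \emph{round} of the algorithm is
\begin{equation*}
\text{(GS+FB+HT)}\quad\left\{\begin{aligned}
&x^{k+1}=\mu^k+z^k+\mathbb F(y-A\mu^k-Az^k),\\
&\mu^{k+1}=H_s(x^{k+1}).
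\end{aligned}\right.
\end{equation*}
As in null space tuning, $Ax^k=y$ for every $k\geq1$.

\subsection{Properties characterized via the NSP}
\begin{definition}
Let $0<\rho<1$ and $C_\rho=(1+\rho)/(1-\rho)$. The matrix $A$ has NSP$(t,\rho)$ if $\|v_T\|_1\le\rho\|v_{T^c}\|_1$ for all $v\in\ker A$ and $|T|\le t$. It has the \emph{robust} NSP$(t,\rho)$ with constant $D_0$ if
\begin{equation*}
\|v_T\|_1\le\rho\|v_{T^c}\|_1+D_0\|Av\|_2
\end{equation*}
for all $v\in\R^N$ and $|T|\le t$. Its restricted isometry constant is $\delta_t(A)=\max_{|T|\le t}\|A_T^*A_T-I\|_2$.
\end{definition}

\begin{lemma}\label{known}
\cite[Theorems 4.14, 4.20, 6.13 and 9.2]{FR}

(i) Under NSP$(t,\rho)$, $Az=Az'$ implies
\begin{equation*}
\|z-z'\|_1\le C_\rho\big(\|z\|_1-\|z'\|_1+2\sigma_t(z')\big).
\end{equation*}

(ii) Under the robust NSP the same holds for all $z,z'$, with $2D_0\|A(z-z')\|_2$ added inside the bracket.

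(iii) If $\delta_{4s}(A)\le1/4$, then $A$ has the robust NSP$(2s,1/2)$ with $D_0=2\sqrt s$.

(iv) There are absolute constants $c,C>0$ such that an $M\times N$ Gaussian matrix $G$ with $M\ge Cs\log N$ satisfies $\delta_{4s}(G/\sqrt M)\le1/10$ with probability at least $1-2\exp(-cM)$.
\end{lemma}

The NSP says nothing about the conditioning of $A$. The set $J$ supplies the missing normalization.

\begin{lemma}\label{set}
With $O(\log^2N)$ correlations and $O(M\log N)$ columns one can find, with probability at least $1-N^{-2}$, a set $J$ of size $O(M\log N)$ such that $B=(A_JA_J^*)^{-1/2}$ exists and $\|Ba_i\|_2\le1$ for all $i$. For every $r\in\R^M$,
\begin{equation}\label{fb}
\|r\|_A\le\|\mathbb F(r)\|_1\le\sqrt{|J|}\,\|Br\|_2.
\end{equation}
\end{lemma}

\pf
Let $q_J(i)=\min\{\|v\|_2^2:A_Jv=a_i\}\in[0,\infty]$. It does not increase when $J$ grows, and it is at most $1$ for $i\in J$.

Once $A_J$ has been read, these numbers are easy to estimate. One correlation with a Gaussian vector of $\mathrm{im}(A_J)^\perp$ almost surely identifies the infinite ones. The others equal $\|A_J^\dagger a_i\|_2^2$. By chi-square concentration, $O(\log N)$ correlations with vectors $(A_J^\dagger)^*g$, $g$ Gaussian, give them all within a factor $2$, except with probability $N^{-5}$.

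Start with $J=\emptyset$ and $U=\{1,\dots,N\}$. In each pass, move a uniformly random subset of $\min\{20M,|U|\}$ indices from $U$ to $J$. Then delete from $U$ the indices whose estimate is at most $1/2$. If the estimates are correct, deleted indices have $q_J(i)\le1$ and surviving ones have $q_J(i)>1/4$.

For any set $T$ and $i\in T$, minimizing over the coefficient of $a_i$ gives $q_T(i)=q/(1+q)$, where $q=q_{T\setminus\{i\}}(i)$. The numbers $q_T(i)$, $i\in T$, form the diagonal of the projection $A_T^\dagger A_T$, so their sum is at most $M$. Hence at most $5M$ indices $i\in T$ have $q_{T\setminus\{i\}}(i)>1/4$. Apply this to the $20M$ sampled indices together with one further random index of $U$. By exchangeability, that index survives with probability at most $1/4$.

Each pass therefore divides the expected size of $U$ by at least $4$. After $\lceil2\log_2N\rceil$ passes, $U$ is empty and all estimates were correct, with probability at least $1-N^{-2}$. Then $q_J(i)\le1$ for all $i$. So $A_J$ has rank $M$, and $\|Ba_i\|_2^2=q_J(i)\le 1$. Finally $\|\mathbb F(r)\|_2=\|Br\|_2$, which gives (\ref{fb}).
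\epf

\section{The convergence analysis of GS+FB+HT}
In this section we show that (GS) needs few phases, that each phase needs one correlation, and that the rounds converge linearly.

\subsection{The main result}
\begin{lemma}\label{gs}
Suppose that $\|c_i\|_2\le2$ for all $i$ and that $0$ lies in the convex hull of the $c_i$. Then the final vector $u$ of (GS) satisfies $\E\|u\|_2^2\le10n$, and the expected number of phases is at most $12n/m$.
\end{lemma}

\pf
The function $\Phi(w)=\log\big(\frac1{2N}\sum_i\exp\ip{c_i}{w}\big)$ is convex and $\Phi(0)=0$. Since $\max_i\ip{c_i}{w}\ge0$, we have $\Phi\ge-\ell$. Given the past, the vector drawn at $w$ has mean $\nabla\Phi(w)$.

A phase has at most $m$ steps, so (\ref{phase}) is a convex combination of $\bar w$ and the points $w$. Therefore
\begin{equation*}
m\big(\Phi(\bar w_{\rm new})-\Phi(\bar w)\big)\le\sum\big(\Phi(w)-\Phi(\bar w)\big)\le\sum\ip{\nabla\Phi(w)}{w-\bar w}=-\lambda\sum\ip{\nabla\Phi(w)}{u+d}.
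\end{equation*}
Let $u_t,d_t$ be the values before step $t$, and $i_t$ the index drawn. Summing over the phases and taking expectations gives
\begin{equation*}
\E\sum_{t=1}^n\ip{c_{i_t}}{u_t+d_t}\le\frac{m\ell}{\lambda}=n.
\end{equation*}
Now $2\ip{c_i}{u}\ge\|u+c_i\|_2^2-\|u\|_2^2-4$, and likewise for $d$. These sums telescope, and so
\begin{equation*}
\E\|u\|_2^2+\E\sum_{\rm phases}\|d_{\rm end}\|_2^2\le10n.
\end{equation*}
On average, at most $10n/m$ phases end with $\|d\|_2^2\ge m$. At most $n/m$ phases have $m$ steps, and only the last phase can be of neither kind.
\epf

\begin{lemma}\label{approx}
Let $0<\varepsilon<1$ and $D\ge1$. Let $B$ be a known matrix with $\|Ba_i\|_2\le1$ for all $i$, and suppose $\|r\|_A\le D\|Br\|_2$. With $\tO(\sqrt D)$ correlations and $\tO(D^2)$ columns one can find, with probability at least $1-N^{-2}$, a vector $z$ such that
\begin{equation}\label{goal}
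\|z\|_1+D\|B(r-Az)\|_2\le(1+\varepsilon)\|r\|_A.
\end{equation}
\end{lemma}

\pf
Assume $r\ne0$. Since $\|Br\|_2\le\|r\|_A\le D\|Br\|_2$, one of the first $O(\varepsilon^{-1}\log2D)$ numbers $\tau=(1+\varepsilon/3)^j\|Br\|_2$, $j\ge0$, satisfies
\begin{equation*}
\|r\|_A\le\tau\le(1+\varepsilon/3)\|r\|_A.
\end{equation*}
For this $\tau$, the $2N$ vectors $B(\pm a_i-r/\tau)$ satisfy the hypotheses of {\em Lemma \ref{gs}}. Run (GS) on them with
\begin{equation*}
n=\lceil\max\{900D^2/\varepsilon^2,\ell\}\rceil,\qquad m=\lceil(n/\ell)^{3/4}\rceil.
\end{equation*}
Let $z$ be $\tau/n$ times the sum of the signed coordinate vectors drawn. Then $\|z\|_1\le\tau$ and $B(Az-r)=\tau u/n$. By Markov's inequality, with probability at least $0.8$ there are at most $120n/m$ phases and $\|u\|_2\le10\sqrt n$. In that case the left side of (\ref{goal}) is at most $(1+\varepsilon/3)\tau\le(1+\varepsilon)\|r\|_A$.

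It remains to carry out the draws. The weight of the signed index $\pm i$ is proportional to $\exp\theta_{\pm i}$, where $\theta_{\pm i}=\pm\ip{Ba_i}{w}$. At the first point $w_0$ of a phase, one correlation gives all $\ip{Ba_i}{w_0}$. Within the phase, $w-w_0=-2\lambda d$ and $\|d\|_2^2<m$, so
\begin{equation*}
\|w-w_0\|_2^2\le4\ell^2m^3/n^2\le32(n/\ell)^{1/4}.
\end{equation*}
Let $\sqrt p\,\Pi$ be a Gaussian matrix with $p=\lceil C(n/\ell)^{1/4}\log(nN)\rceil$ rows, and compute $\Pi BA$ once, with $p$ correlations. Use the estimates
\begin{equation*}
\widehat\theta_{\pm i}=\pm\big(\ip{Ba_i}{w_0}+\ip{\Pi Ba_i}{\Pi(w-w_0)}\big).
\end{equation*}
Call a step \emph{accurate} if all of them have error at most $1$. For fixed vectors $a,v$ and $0<t\le1$, chi-square concentration and polarization give
\begin{equation*}
\Pr\big(|\ip{\Pi a}{\Pi v}-\ip av|>t\|a\|_2\|v\|_2\big)\le4\exp(-cpt^2).
\end{equation*}
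So, for a large constant $C$, all steps of any fixed run are accurate with probability at least $0.9$ over $\Pi$.

To draw an index, propose $j$ with probability proportional to $\exp\widehat\theta_j$, read its column, and accept with probability $\min\{1,\exp(\theta_j-\widehat\theta_j-1)\}$. Repeat until acceptance. At an accurate step, the accepted index has exactly the law required by (GS), and the expected number of proposals is at most $\exp(2)<8$.

Consider the auxiliary run that uses this procedure at accurate steps and an exact draw at the others. For every $\Pi$ its indices have the law of (GS), so they are independent of $\Pi$. Hence with probability at least $0.9$ all its steps are accurate, and then it coincides with the actual run. It makes more than $80n$ proposals with probability at most $0.1$.

Abort any run that exceeds $120n/m$ phases or $80n$ proposals. A run then costs $O((n/\ell)^{1/4}\log(nN))$ correlations and $80n$ columns, and for the right $\tau$ it achieves (\ref{goal}) with probability at least $0.6$. Make $\lceil2\log_2N\rceil$ independent runs for each $\tau$, and keep the $z$ with the smallest left side in (\ref{goal}). That side is computable from the columns already read.
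\epf

The upper bound can now be stated.

\begin{theorem}\label{upper}
Suppose that $A$ has NSP$(2s,\rho)$, and let $y=Ax+e$ with arbitrary $x\in\R^N$ and $e\in\R^M$. Run GS+FB+HT with $J$ and $B$ from {\em Lemma \ref{set}}, $D=\sqrt{|J|}$ and $\varepsilon=1/(4C_\rho)$. Each round uses $\tO(M^{1/4})$ correlations and reads $\tO(M)$ columns, with no other access to $A$. With probability at least $1-(k+1)N^{-2}$,
\begin{equation}\label{rate}
\|x-\mu^k\|_1\le2^{-k}\|x\|_1+12C_\rho\big(\sigma_s(x)+\|e\|_A\big).
\end{equation}
\end{theorem}

\pf
The costs and the probability follow from {\em Lemma \ref{set}} and {\em Lemma \ref{approx}}, because $\mu^k$ is supported on columns already read. Choose $x'$ with $Ax'=y$ and $\|x'-x\|_1=\|e\|_A$. Put $\sigma=\sigma_s(x')\le\sigma_s(x)+\|e\|_A$.

Let $h=x^{k+1}-\mu^k$. Then $Ah=A(x'-\mu^k)$, and (\ref{fb}) and (\ref{goal}) give $\|h\|_1\le(1+\varepsilon)\|x'-\mu^k\|_1$. Since $\mu^k$ is $s$-sparse, $\sigma_{2s}(x'-\mu^k)\le\sigma$. {\em Lemma \ref{known}}(i) yields
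\begin{equation}\label{feas}
\|x^{k+1}-x'\|_1\le\tfrac14\|x'-\mu^k\|_1+2C_\rho\sigma.
\end{equation}
Moreover $\|\mu^{k+1}-x^{k+1}\|_1=\sigma_s(x^{k+1})\le\sigma+\|x^{k+1}-x'\|_1$. Therefore
\begin{equation*}
\|\mu^{k+1}-x'\|_1\le\tfrac12\|\mu^k-x'\|_1+(4C_\rho+1)\sigma.
\end{equation*}
By induction $\|\mu^k-x'\|_1\le2^{-k}\|x'\|_1+(8C_\rho+2)\sigma$, and (\ref{rate}) follows.
\epf

\begin{corollary}\label{cor}
(i) The sparsity level need not be known. Run the scheme with each threshold level $1,2,4,\dots$ up to $N$, and return the iterate $x^k$ of least $\ell_1$-norm. If $A$ has NSP$(4s,\rho)$, this vector satisfies (\ref{rate}) up to a factor depending only on $\rho$.

(ii) Suppose that $\|a_i\|_2\le1$ for all $i$ and that $A$ has the robust NSP$(2s,\rho)$ with $D_0=\beta\sqrt s$. Let $y=Ax$ with $x$ being $s$-sparse. Then $\|x-\mu^k\|_1\le2^{-k}\|x\|_1$ is achieved with $\tO(s^{1/4})$ correlations and $\tO(s)$ columns per round, whatever the value of $M$.

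Both statements hold with the probability in {\em Theorem \ref{upper}}.
\end{corollary}

\pf
(i) One level lies in $[s,2s)$, and (\ref{feas}) bounds the error of its iterate $x^k$. The returned vector is feasible and has norm at most $\|x'\|_1+\|x^k-x'\|_1$. Apply {\em Lemma \ref{known}}(i).

(ii) Omit the feedback, and take $B=I$ and $D=2\beta\sqrt s$. The vector $x-\mu^k$ is $2s$-sparse, so $\|r\|_A\le\|x-\mu^k\|_1\le D\|r\|_2$. Now (\ref{goal}) and {\em Lemma \ref{known}}(ii) give (\ref{feas}) with $x'=x$ and $\sigma=0$.
\epf

\subsection{Computational Complexity}
For fixed $\rho$, a round in {\em Theorem \ref{upper}} consists of $O(\log^2N)$ runs with $n=O(M\log N)$. It uses $O(M^{1/4}\log^3N)$ correlations and $O(M\log^3N)$ columns. Each step needs $O(pN)$ operations for the estimates, and each column read needs $O(M^2)$ for the multiplication by $B$. A round therefore takes $\tO(M^{5/4}N+M^3)$ operations, which is $\tO(MN)$ per correlation plus about the cost of one $M\times M$ inversion. All inversions take place off-line.

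The number of products is the relevant cost when $A$ is available as an operator. If $A$ is stored as a dense array, the interior point method of \cite{vdB} has a smaller operation count.

\section{Lower bounds}
This section shows that no algorithm does better. Call $A$ \emph{admissible} if $AA^*=I$ and $\delta_{4s}(BA)\le1/4$ for some invertible $B$, which the algorithm is not told. By {\em Lemma \ref{known}}(iii), admissible matrices have NSP$(2s,1/2)$. An off-line computation of $(AA^*)^{-1}$ is of no help for them.

\subsection{Parseval completion and hidden columns}
The first lemma completes any matrix to a Parseval frame without giving away information.

\begin{lemma}\label{pad}
Let $A_0\in\R^{M\times N_0}$ and $N_1\ge2(\|A_0\|_2^2+M+K+R+2)$. Let $G$ be an $M\times N_1$ Gaussian matrix, and put
\begin{equation*}
\Gamma=I-A_0A_0^*/N_1,\qquad A_1=\Gamma^{1/2}(GG^*)^{-1/2}G,\qquad A=[\,N_1^{-1/2}A_0\ \ A_1\,].
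\end{equation*}
Then $AA^*=I$. Every $(K,R)$-algorithm for $A$ can be imitated by a $(K,R+K)$-algorithm for $A_0$, with total variation error at most $MR(\|A_0\|_2^2+2MR)/N_1$.
\end{lemma}

\pf
Clearly $A_1A_1^*=\Gamma$, so $AA^*=I$. Only the queries to $A_1$ need to be imitated. Let $W$ be the span of the correlation vectors so far. Let $V\subset\R^{N_1}$ be the span of $A_1^*W$ and of the synthesis vectors for $A_1$. The imitator maintains $A_1P_V$. The matrix
\begin{equation*}
\Gamma_V=\Gamma-A_1P_VA_1^*=A_1P_{V^\perp}A_1^*
\end{equation*}
vanishes on $W$. The law of $A_1$ is invariant under rotations of $\R^{N_1}$, and rotations that fix $V$ pointwise preserve all past answers. So, given the past, $A_1P_{V^\perp}$ is uniform among the matrices with rows in $V^\perp$ and Gram matrix $\Gamma_V$.

For a correlation, $P_{V^\perp}A_1^*w=t\theta$, where $t^2=w^*\Gamma_Vw$ and $\theta$ is a uniform unit vector of $V^\perp$. If $t\ne0$, then $A_1\theta=\Gamma_Vw/t$. The imitator obtains $\Gamma w$ from $A_0^*w$ and one extra synthesis, so it reproduces this step exactly.

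For a synthesis we may assume that $v$ is a unit vector of $V^\perp$. Then $A_1v$ has the law of $\Gamma_V^{1/2}\theta'$, where $\theta'\in W^\perp$ consists of $\dim W^\perp$ coordinates of a uniform unit vector in dimension $\dim V^\perp\ge M+2$. The density of $\theta'$ is radial and nonincreasing. The imitator answers $\theta'$. If $(1-\gamma)P_{W^\perp}\preceq\Gamma_V\preceq P_{W^\perp}$ with $\gamma<1$, the true density is at most $(1-\gamma)^{-M/2}$ times that of $\theta'$. The error of this step is thus at most $M\gamma$, a bound which is trivial for $\gamma\ge1$.

Initially $\gamma=\|A_0\|_2^2/N_1$. A correlation replaces $\Gamma_V$ by a Schur complement, which does not increase $\gamma$. A synthesis increases $\gamma$ by at most $\|A_1v\|_2^2$, whose mean is at most $2M/N_1$. Summing the expected errors of the $R$ syntheses proves the claim.
\epf

The second lemma plants a prescribed vector $z\in\R^M$ as a sum of a few columns. Let $G$ be an $M\times n$ Gaussian matrix, $S$ an independent uniform $b$-subset of $\{1,\dots,n\}$, and $\xi=b^{-1/2}\sum_{i\in S}\mathbf e_i$. For $0<\eta<1$ put
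\begin{equation}\label{plant}
G^S=G(I-\xi\xi^*)+(z+\eta G\xi)\xi^*.
\end{equation}

\begin{lemma}\label{hide}
Suppose that $M,K,R,b,\|z\|_2\le Q$ and $n\ge Q^{200}$, where $Q\ge2$. Consider a $(K,R)$-algorithm that may know $z$, but not $S$. Assume that the span $W$ of its correlation vectors always satisfies
\begin{equation}\label{promise}
\|P_Wz\|_2^2+K\log(1/\eta)\le5b.
\end{equation}
Then its transcripts on $G$ and on $G^S$ are at total variation distance $O(n^{-1/20})$. On $G^S$ it reads a column indexed by $S$ with probability $O(n^{-1/20})$.
\end{lemma}

\pf
\emph{Step 1: Gaussian estimates.} Let $\phi_\zeta$ be the density of $\mathcal N(\zeta,\eta^2)$ with respect to $\mathcal N(0,1)$, and let $\kappa=1-\eta^2$. Expanding the squares gives
\begin{equation*}
\phi_\zeta(m+g)=\phi_{\zeta-\kappa m}(g)\exp(m\zeta-\kappa m^2/2).
\end{equation*}
For standard normal $g,g'$ with correlation $q\in[0,1]$, Mehler's formula gives
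\begin{equation*}
\E\phi_a(g)\phi_{a'}(g')=\frac1{\sqrt{1-\kappa^2q^2}}\exp\frac{2qaa'-\kappa q^2(a^2+a'^2)}{2(1-\kappa^2q^2)}\le\eta^{-q}\exp\frac{q(a^2+a'^2)}2.
\end{equation*}
Here we used $2aa'\le a^2+a'^2$ and $1-\kappa q=1-q+q\eta^2\ge\eta^{2q}$. Consequently
\begin{align}
\E\phi_\zeta(m+g)&\le\exp(m\zeta),\label{one}\\
\E\phi_\zeta(m+g)\phi_\zeta(m'+g')&\le\eta^{-q}\exp\big(q\zeta^2+|\zeta|(|m|+|m'|)\big).\label{two}
\end{align}
Put $\alpha=n^{-1/4}$. We also use the following comparison of densities on $\R^d$:
\begin{equation}\label{dom}
\mathcal N(m,\Sigma)\le(1-2\alpha)^{-d/2}\mathcal N(m,I)\qquad\text{if }(1-2\alpha)I\preceq\Sigma\preceq I.
\end{equation}

\emph{Step 2: the likelihood ratio.} Fix the random choices of the algorithm. We may assume that its correlation vectors are orthonormal, and so are its synthesis vectors; a query in the span of earlier ones is an idle step. Let $W_t$ and $V_t$ be their spans after $t$ steps, and $\mathcal F_t$ the transcript. The symbol $\E$ refers to the run on $G$. In that run, $P_{W_t^\perp}GP_{V_t^\perp}$ is conditionally a Gaussian matrix on these subspaces.

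Let $Y_t$ be the sum of $\|P_{W^\perp}Gv\|_2$ over the syntheses so far, with $W$ taken at the time of the query. Each term is conditionally the norm of a Gaussian vector of dimension at most $M$, and $\|P_{W_t^\perp}GP_{V_t}\|_2\le Y_t$.

Say that $S$ is \emph{hidden} at time $t$ if $\sum_{i\in S}\|P_{V_t}\mathbf e_i\|_2^2\le\alpha$. For fixed $S$ this event is determined by $\mathcal F_{t-1}$ and decreases with $t$. It implies $\|P_{V_t}\xi\|_2^2\le\alpha$.

For fixed $S$, the law of $G^S$ has density $\prod_w\phi_{\ip wz}(\ip w{G\xi})$ with respect to that of $G$, where $w$ runs over any orthonormal basis of $\R^M$. The likelihood ratio of $\mathcal F_t$ is the conditional expectation of this density. Let $\Lambda_t^S$ be that ratio if $S$ is hidden at time $t$, and $0$ otherwise. Let $\psi_t^S$ be the product over the correlation vectors so far.

If $S$ is hidden, then $P_{W_t^\perp}G\xi$ is conditionally normal, with covariance $(1-\|P_{V_t}\xi\|_2^2)I$ and a mean of norm at most $\sqrt\alpha Y_t$. With $\omega=2\sqrt\alpha Q$, (\ref{one}) and (\ref{dom}) give
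\begin{equation}\label{lr}
\Lambda_t^S\le(1-2\alpha)^{-M/2}\psi_t^S\exp(\omega Y_t/2).
\end{equation}

\emph{Step 3: the second moment.} Fix two sets $S,S'$ and let $q=\ip\xi{\xi'}=|S\cap S'|/b$. Suppose that both are hidden at time $t$ and that the next query is a correlation $w$. The projection of $G^*w$ onto $\mathrm{span}(\xi,\xi')$ is conditionally normal, with covariance between $(1-2\alpha)I$ and $I$. The conditional means of $\ip w{G\xi}$ and $\ip w{G\xi'}$ have modulus at most $\sqrt\alpha Y_t$. By (\ref{two}) and (\ref{dom}), the new factor of $\psi^S\psi^{S'}$ has conditional mean at most
\begin{equation*}
(1-2\alpha)^{-1}\eta^{-q}\exp\big(q\ip wz^2+\omega Y_t\big).
\end{equation*}
Let $k_t$ and $r_t$ count the correlations and syntheses so far, and let $\chi=\E\exp((K+1)\omega\|g\|_2)$ for a Gaussian $g\in\R^M$. It follows that
\begin{equation*}
\mathbf 1_{\{S,S'\text{ hidden at }t\}}\,\psi_t^S\psi_t^{S'}\exp\big((K+1-k_t)\omega Y_t-q\|P_{W_t}z\|_2^2\big)\big((1-2\alpha)\eta^q\big)^{k_t}\chi^{-r_t}
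\end{equation*}
is a supermartingale starting at $1$. Gaussian concentration gives $R\log\chi=O(Q^{7/2}n^{-1/8})=O(n^{-1/10})$. Combining this with (\ref{promise}) and (\ref{lr}),
\begin{equation}\label{second}
\E\Lambda_t^S\Lambda_t^{S'}\le(1-2\alpha)^{-M-K}\chi^R\exp(5bq)=\big(1+O(n^{-1/10})\big)\exp(5|S\cap S'|).
\end{equation}
Let $\Lambda_t$ and $\pi_{t,i}$ be the averages over $S$ of $\Lambda_t^S$ and $\mathbf 1_{\{i\in S\}}\Lambda_t^S$. For independent uniform $S,S'$ we have $\Pr(|S\cap S'|\ge j)\le(b^2/n)^j$. Averaging (\ref{second}), first as it stands and then with the weight $|S\cap S'|$, gives
\begin{equation*}
\E\Lambda_t^2\le1+O(n^{-1/10}),\qquad\E\sum_i\pi_{t,i}^2=O(b^2/n).
\end{equation*}

\emph{Step 4: the set stays hidden.} We have $\sum_i\|P_{V_{t+1}}\mathbf e_i\|_2^4\le R$. By the Markov and Cauchy--Schwarz inequalities, in the run on $G^S$ the probability that $S$ is hidden at time $t$ but not at time $t+1$ is at most
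\begin{equation*}
\alpha^{-1}\,\E\sum_i\|P_{V_{t+1}}\mathbf e_i\|_2^2\,\pi_{t,i}=O\big(\alpha^{-1}b\sqrt{R/n}\big).
\end{equation*}
There are at most $2Q$ steps, so $S$ stays hidden with probability $1-O(n^{-1/5})$. Reading a column of $S$ would end this, which proves the second claim.

It also shows that $\E\Lambda=1-O(n^{-1/5})$ for the final value $\Lambda$ of $\Lambda_t$. The likelihood ratio of the final transcript is at least $\Lambda$. Hence the total variation distance is at most $\E|1-\Lambda|\le(1-2\E\Lambda+\E\Lambda^2)^{1/2}=O(n^{-1/20})$.
\epf

\subsection{Algorithms with and without feedbacks}
\begin{theorem}\label{lower}
There is an absolute constant $C$ with the following property. Let $s\ge C$, $M\ge Cs\log N$ and $N\ge(M+R)^C$. Suppose that
\begin{equation*}
\text{(a)}\ \ K\le s^{1/4}/3\qquad\text{or}\qquad\text{(b)}\ \ K+R\le s/100.
\end{equation*}
Then for every $(K,R)$-algorithm there are an admissible $A\in\R^{M\times N}$, a nonzero $s$-sparse $x$ and data $y=Ax+e$ such that
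\begin{equation*}
\Pr\big(\|x-\widehat x\|_1\ge\tfrac14\|x\|_1\big)\ge\tfrac34.
\end{equation*}
In case (a), $\|e\|_2\le\exp(-\sqrt s)\|y\|_2$. In case (b), $e=0$.
\end{theorem}

\pf
Below, $o(1)$ refers to $s\to\infty$, and a \emph{likely} event has probability $1-o(1)$. In each case we construct a random instance $(A_0,x,y)$ with $N_0\le(M+R)^{O(1)}$ columns and the following properties, where $N_1=N-N_0$ and $G$ is an independent $M\times N_1$ Gaussian matrix.
\begin{enumerate}
\item It is likely that $e=y-A_0x$ is as stated and that $\|A_0\|_2\le(M+R)^{O(1)}$.
\item It is likely that $\delta_{4s}(B[A_0\ G])\le1/8$ for some invertible $B$ with $\|B\|_2\le2/\sqrt M$.
\item Every $(K,R+K)$-algorithm for $A_0$ has error at least $\|x\|_1/4$ with probability at least $4/5-o(1)$.
\end{enumerate}

This suffices. Form $A$ as in {\em Lemma \ref{pad}}, extend $x$ by zeros, and divide $y$ by $\sqrt{N_1}$. For large $C$ the imitation error is $o(1)$. Moreover
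\begin{equation*}
\sqrt{N_1}A=[A_0\ \ G]+[0\ \ EG],\qquad E=\Gamma^{1/2}(GG^*/N_1)^{-1/2}-I.
\end{equation*}
It is likely that $\|E\|_2=o(1)$ and that $\|Gv\|_2\le2\sqrt M\|v\|_2$ for all $4s$-sparse $v$. Then $\delta_{4s}(\sqrt{N_1}BA)\le1/4$, so $A$ is admissible. Averaging over the instance yields a fixed one as claimed.

\emph{Case (a): the instance.} Put
\begin{equation*}
L=\lfloor s^{1/4}\rfloor,\quad b=L^3,\quad\eta=\exp(-2L^2),\quad Q=2(M+R),\quad n=Q^{200}.
\end{equation*}
Then $K\le L/2$ and $K\log(1/\eta)\le b$. Let $u_0,\dots,u_{L-1}\in\R^M$ be independent Gaussian vectors, $u_L=0$, and $z_j=L(u_{j-1}-u_j)$. Let
\begin{equation*}
A_0=[\,G_1^{S_1}\ \cdots\ G_L^{S_L}\,],\qquad x=(\xi_1,\dots,\xi_L),\qquad y=Lu_0,
\end{equation*}
where block $j$ is given by (\ref{plant}) with $z=z_j$ and independent $G_j,S_j$. The vector $x$ has $L^4\le s$ equal nonzero entries. The $z_j$ sum to $y$, so $e=-\eta\sum_jG_j\xi_j$. Property 1 follows from the usual bounds on Gaussian norms, since $2L^2\ge\sqrt s$.

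Given the sets $S_j$, the rows of $A_0$ are independent centered normal vectors with a common covariance $\Sigma$. Regard each $\xi_j$ as a vector of $\R^{N_0}$. Then $\Sigma$ is the identity on the orthogonal complement of the $\xi_j$. For $v=\sum_jt_j\xi_j$,
\begin{equation*}
v^*\Sigma v\ge L^2\Big(t_1^2+\sum_{j<L}(t_{j+1}-t_j)^2\Big)\ge\|v\|_2^2,
\end{equation*}
because each $t_j^2$ is at most $L$ times the bracket. So $\Sigma-I$ is positive semidefinite of rank at most $L$. Hence $A_0$ has the law of $G_0+H$, where $G_0$ is Gaussian and $H$ is an independent matrix of rank at most $L$.

Let $P$ project onto a subspace of dimension $M-L$ orthogonal to $\mathrm{im}(H)$. Then $P[A_0\ G]=P[G_0\ G]$ is Gaussian on that subspace. By {\em Lemma \ref{known}}(iv), property 2 holds with $B=(M-L)^{-1/2}(P+t(I-P))$ for a sufficiently small $t>0$.

\emph{Case (a): the blocks are found one at a time.} Let the algorithm end by reading the $s$ columns at which $|\widehat x_i|$ is largest. It still makes at most $Q$ syntheses. For $0\le j\le L$, let \emph{experiment $j$} be the run with the same $y$ in which every block $i>j$ is replaced by $G_i$. The true run is experiment $L$.

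Add a referee who knows $u=(u_0,\dots,u_{L-1})$. Let $W^t$ be the span of the first $t$ correlation vectors. The referee stops the run, instead of answering correlation number $t$, if
\begin{equation}\label{stop}
\|P_{W^t}z_j\|_2^2>4b\quad\text{for some }j>t.
\end{equation}
Let $\mathcal T_t$ be the transcript of the refereed run until correlation number $t+1$ has been posed, or until the run ends.

Fix $j>t$, and condition on $u$ and on all blocks other than $j$. The procedure that generates $\mathcal T_t$ is then an algorithm for block $j$, and it satisfies (\ref{promise}) with $z=z_j$. Also $\|z_j\|_2\le4L\sqrt M\le Q$, except with probability $2\exp(-M/2)$. By {\em Lemma \ref{hide}}, the laws of $(u,\mathcal T_t)$ in experiments $j-1$ and $j$ differ by at most
\begin{equation*}
\Delta=O(n^{-1/20})+2\exp(-M/2).
\end{equation*}
Its laws in experiments $t$ and $L$ therefore differ by at most $L\Delta$.

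In experiment $t<K$, the run without the referee depends on $u$ only through $u_0,\dots,u_t$. So $W^{t+1}$ is independent of $z_j$ for $j>t+1$, and
\begin{equation*}
\Pr\big(\|P_{W^{t+1}}z_j\|_2^2>4b\big)\le\Pr(\chi_K^2>2L)\le2^{K/2}\exp(-L/2)\le\exp(-L/4).
\end{equation*}
Whether (\ref{stop}) stops the run at correlation number $t+1$ is a function of $(u,\mathcal T_t)$. Summing over $t$, the true run is stopped with probability at most $L^2(\exp(-L/4)+\Delta)=o(1)$.

For $j>K$, the second claim of {\em Lemma \ref{hide}} shows that the refereed true run reads a column of $S_j$ with probability at most $\Delta$. Thus it is likely that the $s$ largest entries of $\widehat x$ miss all $S_j$ with $j>K$. These sets make up at least half of the support of $x$. Pair each missed index $i$ with a distinct selected index $i'$ outside the support. Since $|\widehat x_{i'}|\ge|\widehat x_i|$, we have $|x_i-\widehat x_i|+|\widehat x_{i'}|\ge|x_i|$. Hence $\|x-\widehat x\|_1\ge\|x\|_1/2$, which is property 3.

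\emph{Case (b): the instance.} Let $H$ be an $s\times s$ Gaussian matrix, and put
\begin{equation*}
A_0=\begin{bmatrix}M^2H\\0\end{bmatrix}\in\R^{M\times s},\qquad y=\mathbf e_s,\qquad x=M^{-2}H^{-1}\mathbf e_s.
\end{equation*}
Property 1 is clear. It is likely that $\|H^{-1}\|_2\le s$ \cite{Ed}. For $B=\mathrm{diag}(M^{-2}H^{-1},(M-s)^{-1/2}I)$, the matrix $B[A_0\ G]$ is block upper triangular. Its diagonal blocks are the identity and a normalized Gaussian matrix. Its off-diagonal block is likely to have norm at most $2/\sqrt M$ on $4s$-sparse vectors. This gives property 2.

\emph{Case (b): the null vector cannot be found.} Disclose the last row of $H$, and let $H'$ consist of the other rows, so that $H'x=0$. Let the algorithm end with the synthesis $\mathrm{sgn}(\widehat x)$. It makes at most $s/40$ queries in all.

We maintain subspaces $U\subset\R^s$ and $U'\subset\R^{s-1}$ with $\dim U=\dim U'+1$, initially the whole spaces. With $Z=P_{U'}H'P_U$, the invariant is that $H'-Z$ has been disclosed, that $Z$ is conditionally a Gaussian map from $U$ to $U'$, and that $Zx=0$. Only the component of a query in $U$ or $U'$ matters, and we normalize it when it is nonzero.
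\begin{itemize}
\item For a synthesis $v\in U$, disclose $g=Zv$ and then $Z^*g$. Replace $U,U'$ by $U\cap v^\perp,U'\cap g^\perp$. The new $Z$ annihilates $x$, because $Z(x-\ip xvv)$ is a multiple of $g$.
\item For a correlation $w\in U'$, disclose $g=Z^*w$ and then $Zg$. Replace $U,U'$ by $U\cap g^\perp,U'\cap w^\perp$. Since $\ip gx=0$, the vector $P_Ux$ does not change.
\end{itemize}
In both cases the remaining block is Gaussian, so the invariant persists. Before each synthesis, $P_Ux$ lies on the line $U\cap\ker Z$, which is conditionally uniform in $U$. Thus $\ip xv^2/\|x\|_2^2$ has mean at most $1/\dim U\le40/(39s)$. Summing over the syntheses, at the end
\begin{equation*}
\E\big(\|P_{U^\perp}x\|_2^2/\|x\|_2^2\big)\le1/39.
\end{equation*}
So $\|P_{U^\perp}x\|_2\le\frac38\|x\|_2$ with probability at least $4/5$. The line spanned by $x$ is uniform in $\R^s$, and $\sqrt{2/\pi}>3/4$, so it is likely that $\|x\|_1\ge\frac34\sqrt s\|x\|_2$. Since $\mathrm{sgn}(\widehat x)\perp U$, these two events give
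\begin{equation*}
\|x\|_1-2\|x-\widehat x\|_1\le\ip{\mathrm{sgn}(\widehat x)}x\le\sqrt s\,\|P_{U^\perp}x\|_2\le\tfrac12\|x\|_1.
\end{equation*}
This is property 3.
\epf

\begin{corollary}
Let $C'$ be a sufficiently large fixed integer, $N=s^{C'}$, $M=\lceil Cs\log N\rceil$ and $R\le M^2$, with $s$ large. Consider the task of achieving $\|x-\widehat x\|_1<\|x\|_1/4$ with probability at least $1/2$, for all admissible $A$, all nonzero $s$-sparse $x$ and all $\|e\|_2\le\exp(-\sqrt s)\|y\|_2$. Up to logarithmic factors, a $(K,R)$-algorithm for this task exists if and only if
\begin{equation*}
K\gtrsim s^{1/4}\qquad\text{and}\qquad K+R\gtrsim s.
\end{equation*}
In particular, suppose that an iteration makes a bounded number of products. Then the optimal number of iterations is $\widetilde\Theta(s)$. If an iteration may also read $s$ columns, as the exact feedback does, it is $\widetilde\Theta(s^{1/4})$.
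\end{corollary}

\pf
Necessity is {\em Theorem \ref{lower}}. For a Parseval frame, $\|e\|_A\le\|A^*e\|_1\le\sqrt N\|e\|_2=o(\|x\|_1)$. So three rounds of {\em Theorem \ref{upper}} accomplish the task with $K=\tO(s^{1/4})$ and $\tO(s)$ columns. Alternatively, $M=\tO(s)$ correlations reveal all of $A$.
\epf

The bound in {\em Corollary \ref{cor}}(ii) is also sharp, for every $M$ allowed in {\em Theorem \ref{lower}}. In case (a) the entries of $A_0$ have variance at most $1+2/L$, so it is likely that the columns of $\frac12\sqrt{N_1/M}\,A$ have norm at most $1$. By {\em Lemma \ref{known}}(iii) and $\|B\|_2\le2/\sqrt M$, this matrix has the robust NSP$(2s,1/2)$ with $\beta=8$.

\section{Conclusion}
Under a preconditioned restricted isometry condition, suboptimal feedbacks retain a linear rate independent of the dimensions \cite{SLH}. Under the null space property alone, no stable algorithm has such a rate, and access to sub-matrices reduces the optimal number of iterations from $s$ to $s^{1/4}$. The latter is attained by graded selection with a feedback whose inversion is done off-line, and the sparsity level need not be known. The upper bound holds in all dimensions. The lower bounds require $N$ to be a large fixed power of $M+R$, and the fourth-root bound applies to algorithms that tolerate an exponentially small measurement error. The optimal count for smaller $N$ remains open.

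\end{document}
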